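\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cu}{C^*_{\mathrm{uni}}}
\newcommand{\Cf}{C^*_{\mathrm{free}}}

\title{File-Size Thresholds for Coded Data Rebalancing under Uniform Random Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a decentralized database that stores each of $F$ segments on $r$ of its $K$ nodes, chosen independently and uniformly. Sushena Sree and Krishnan showed that it can be rebalanced after a node removal with a load that tends to the optimal value $\frac1{r-1}$ as $F\to\infty$. We determine how large $F$ has to be, for fixed $r\ge3$ and $K\to\infty$. Suppose that the new placement must again be independent and uniform, and that the segment length is a multiple of $r-1$ bits. Then the optimal load tends to $\frac1{r-1}$ if and only if $\liminf F/\binom Kr\ge\mu_r$. The constant $\mu_r$ is defined by a tiling of the Poisson distribution, with $\mu_3=1$, $\mu_4=2$ and $\mu_r\sim r^2\ln r/(2\pi^2)$. The earlier scheme needs $F/K^{r+1}\to\infty$. If the new placement is unrestricted, the necessary and sufficient condition is $F/K^{r-1/(r-2)}\to\infty$, for every segment length. Both converses cover nonlinear codes. We also achieve an independent uniform placement with load at most $\frac1{r-1}+4r\big(\binom Kr/F\big)^{1/2}$, for all $K>r$, all $F$ and all segment lengths. Our schemes choose the new locations jointly, using the table of old locations.
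\end{abstract}

\section{Introduction}

When a node leaves a replicated database, every segment that it held loses a copy. The surviving nodes must recreate these copies and spread them evenly. Krishnan, Lalitha and Natarajan \cite{KLN} formulated this task as \emph{coded data rebalancing}. For a centrally designed database with replication factor $r$, they showed that coded broadcasts reduce the communication to a fraction $\frac1{r-1}$ of the lost data, and that this is optimal.

Sushena Sree and Krishnan \cite{SK} removed the need to design the database. Each of their $F$ segments is placed on an independent uniformly random set of $r$ out of $K$ nodes, and their scheme produces a placement of the same kind on the survivors. Their main result \cite[Theorem 1]{SK} is that the load tends to the optimal value $\frac1{r-1}$ as $F\to\infty$. The relevant measure of file size is
\[
\mu=F\Big/\binom Kr,
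\]
the mean number of segments per set of $r$ nodes. For fixed $r$, the proof in \cite{SK} bounds the excess load by $O(\sqrt{K/\mu})$. The factor $K$ is inherent in that scheme: if $\mu/K\to0$, almost every lost segment is sent uncoded and the load tends to $1$.

In this paper we replace the hypothesis $F\to\infty$ by necessary and sufficient conditions. Fix $r\ge3$.
\begin{itemize}
\item For all $K>r$, all $F$ and every segment length, an independent uniform placement can be restored with load at most $\frac1{r-1}+\frac{4r}{\sqrt\mu}$. This implies the achievability part of \cite[Theorem 1]{SK}, and lowers the number of segments needed by a factor of order $K$.
\item Let $K\to\infty$ and let the segment length be a multiple of $r-1$. An independent uniform placement can be restored with load $\frac1{r-1}+o(1)$ if and only if $\liminf\mu\ge\mu_r$, for a constant $\mu_r$ that we characterize. For triple replication the threshold is $F=\binom K3$.
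\item Let $K\to\infty$ and let the segments be single bits. Linear codes can restore an independent uniform placement with load $\frac1{r-1}+o(1)$ if and only if $\mu\to\infty$.
\item Let $K\to\infty$ and allow the new locations of different segments to be dependent. For every segment length, load $\frac1{r-1}+o(1)$ is possible if and only if $K\mu^{r-2}\to\infty$.
\end{itemize}
The gain comes from choosing the new locations jointly. With the independent choices of \cite{SK}, no code approaches $\frac1{r-1}$ unless $\mu/K\to\infty$. Our choices solve finite optimization problems, and we make no claim about computing them efficiently. We also leave open whether nonlinear codes can restore an independent uniform placement of one-bit segments with load $\frac1{r-1}+o(1)$ at a constant $\mu\ge\mu_r$. Node addition is not treated, since the scheme of \cite{SK} for it is optimal for every $F$.

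Section \ref{sec:model} gives the model and defines $\mu_r$. Section \ref{sec:uni} presents the scheme and the main theorem for a uniform target. Section \ref{sec:free} treats an unrestricted target. The converses are proved in Appendix \ref{app:conv}, and the properties of $\mu_r$ in Appendix \ref{app:tile}.

\textit{Related work:} Vaishya \emph{et al.} \cite{cyclic} reduce the file size to $O(K^3)$ by using a cyclic placement, at a load that is in general above $\frac1{r-1}$. We keep the random placement. For decentralized coded caching \cite{MN}, Shanmugam \emph{et al.} \cite{finite} studied the file size needed for a coding gain; their lower bounds concern clique-cover delivery. The known converses for our problem \cite{KLN,SK,umbrella} give $\frac1{r-1}$ for every $F$, so they do not detect a threshold.

Our XOR transmissions are those of \cite{KLN,SK}, which go back to \cite{D2D,CDC}. The analysis uses Kantorovich duality and the Poisson identity behind the Chen--Stein method \cite{Chen}. The achievability part of Section \ref{sec:free} is a near-perfect packing statement, of a kind usually proved by the method of Frankl and R\"odl \cite{FR}. The entropy estimate used in the converses builds on the induction of Li \emph{et al.} \cite{CDC} and the acyclic-set argument of index coding \cite{BBJK}.

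\textit{Notations and Terminology:} We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $x^-=(-x)^+$. The family of $k$-subsets of $V$ is $\binom Vk$. The binomial distribution is $B(n,p)$. The Poisson probabilities are $P_s(j)=e^{-s}s^j/j!$. Sequences indexed by $j\ge0$ are extended by zero to $j<0$. The symbol $A_r$ denotes a constant that depends only on $r$ and may change between occurrences.

\section{System Model}\label{sec:model}

The file consists of segments $W_1,\dots,W_F$ of $\ell$ bits each. A segment is the unit of placement; in \cite{SK}, $\ell=1$. The $K$ nodes share a noiseless broadcast link. Throughout,
\[
3\le r<K,\qquad d=r-1,\qquad \lambda=\frac rK,\qquad M=\binom Kr,\qquad \mu=\frac FM .
\]
(For $r=2$, uncoded transmission is optimal for every $F$.)

\begin{definition}[Uniform placement]
A \emph{placement} on a set of nodes assigns to each segment $W_i$ the set $N_i$ of $r$ nodes that store it. A random placement is \emph{uniform} if $N_1,\dots,N_F$ are independent and uniformly distributed.
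\end{definition}

The initial placement $N$ is uniform on $[K]$, as in \cite[Lemma 1]{SK}.

\subsection{Node Removal}

By symmetry we let node $K$ be removed, and we put $V=[K-1]$. A segment is \emph{lost} if $K\in N_i$. The expected number of lost segments is $\lambda F$.

A \emph{rebalancing scheme} uses $N$ and shared randomness, but not the file contents, to choose a placement $N'$ on $V$ and a code. In the code, each node $v\in V$ broadcasts a function $X_v$ of its stored segments, of length $l_v$ bits. For every value of the file, $v$ must recover each $W_i$ with $v\in N_i'$ from its storage and the broadcasts. Segments that are not lost may also be moved. The \emph{load} is
\[
C=\frac{\E\sum_{v\in V}l_v}{\ell\lambda F}.
\]
As in \cite{SK}, communication about locations is not counted.

Let $\Cu$ be the infimum of the load over schemes whose target $N'$ is uniform on $V$. The scheme of \cite{SK} has this property, which allows rebalancing to be repeated. Let $\Cf$ be the infimum over all schemes. Both depend on $(r,K,F,\ell)$. The known converse, which is also contained in Lemma \ref{lem:conv}, gives
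\[
\Cu\ge\Cf\ge 1/d .
\]
In limits with $K\to\infty$, the value of $r$ is fixed, while $F$ and $\ell$ may depend on $K$.

We call the members of $\cS=\binom Vr$ \emph{cells} and the members of $\cT=\binom Vd$ \emph{faces}. Thus $|\cS|=(1-\lambda)M$ and $|\cT|=\lambda M$. Each cell contains $r$ faces, and each face lies in $K-r$ cells. After the removal, $W_i$ is located at $N_i\setminus\{K\}$. This is a face if $W_i$ is lost and a cell otherwise.

\subsection{The Threshold Constant}

Segments can be moved into a cell at cost $1/d$ each if they arrive $d$ or $r$ at a time. The next definition expresses when such arrivals can keep the number of segments in a cell Poisson distributed.

\begin{definition}[Tileable mean]
A number $s\ge0$ is \emph{tileable} if there are nonnegative sequences $w_d,w_r$ with
\begin{equation}\label{eq:tile}
P_s(j)=\sum_{a\in\{d,r\}}\ \sum_{i=0}^{a-1}w_a(j-i)\qquad\text{for all }j\ge0 .
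\end{equation}
That is, $P_s$ is a nonnegative combination of indicators of integer intervals of lengths $d$ and $r$. We let $\mu_r$ be the infimum of the tileable numbers.
\end{definition}

\begin{lemma}\label{lem:tile}
The tileable numbers form the interval $[\mu_r,\infty)$, and $r-2\le\mu_r<\infty$. Moreover $\mu_3=1$, $\mu_4=2$, and $\mu_r\sim r^2\ln r/(2\pi^2)$ as $r\to\infty$. If $0\le s<\mu_r$, there is a finitely supported real sequence $\delta$ with
\begin{equation}\label{eq:cert}
\sum_{j\ge0}\delta(j)P_s(j)>0,\qquad \sum_{i=0}^{a-1}\delta(j+i)\le0\quad(j\ge0,\ a\in\{d,r\}).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:tile}.

\section{Coded Data Rebalancing for a Uniform Target}\label{sec:uni}

We first describe the scheme and verify in Lemma \ref{lem:valid} that its target is exactly uniform. Lemma \ref{lem:interp} is the estimate from which the load is obtained in Theorem \ref{thm:uni}.

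\subsection{The rebalancing scheme}

A \emph{batch} for a cell $S$ consists of $a\in\{d,r\}$ segments located at distinct faces of $S$. Each of them is missing at exactly one node of $S$. The batch can be stored at all nodes of $S$ by sending $a\ell/d$ bits, as follows.
\begin{itemize}
\item If $a=d$, one node of $S$ holds all $d$ segments. It sends their XOR.
\item If $a=r$ and $d\mid\ell$, split each segment into $d$ equal pieces, one for each node that holds it. Every node of $S$ sends the XOR of its $d$ pieces.
\end{itemize}
In both cases, each node of $S$ other than the sender knows all terms of an XOR except the one it needs. Batches of size $r$ are used only if $d\mid\ell$.

Let $\Omega=\mathbb Z_{\ge0}^{\cS\cup\cT}$, with unit vectors $\one_Q$. The \emph{count vector} of a placement records the number of segments at each cell and face. We allow two kinds of moves within $\Omega$:
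\begin{itemize}
\item a \emph{batch move} $x\mapsto x-\one_{T_1}-\dots-\one_{T_a}+a\one_S$, of cost $a/d$, where $T_1,\dots,T_a$ are distinct faces of $S$ and $a$ is an allowed batch size;
\item a \emph{unit move} $x\mapsto x\pm\one_Q$, of cost $1$.
\end{itemize}
Let $\kappa(x,y)$ be the least cost of a path of moves from $x$ to $y$. It satisfies the triangle inequality.

Let $x$ be the count vector of $N$, and let $y$ be distributed as the count vector of a uniform placement on $V$. Both take finitely many values. Fix a coupling of $x$ and $y$ that minimizes $\E\kappa(x,y)$. The scheme is given in Algorithm \ref{alg}.

\begin{algorithm}
\caption{Rebalancing to a uniform target}\label{alg}
\begin{algorithmic}[1]
\State Relabel the segments by a uniformly random permutation. All later choices use only the new labels.
\State Draw $y$ from the coupling, given $x$. Take a cheapest path from $x$ to $y$.
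\For{each move of the path}
\State For a move $+\one_Q$, create an all-zero dummy segment at $Q$.
\State For a move $-\one_Q$, set aside a segment at $Q$. Discard it if it is a dummy.
\State For a batch move, take one segment from each $T_k$, transmit the batch, and locate it at $S$.
\EndFor
\State Broadcast each real segment that was set aside, uncoded, from a survivor that held it initially.
\State Put these segments in the places of the remaining dummies.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:valid}
Algorithm \ref{alg} is a rebalancing scheme with a linear code and a uniform target. It sends at most $\ell\kappa(x,y)$ bits.
\end{lemma}

\begin{IEEEproof}
A real segment is never moved onto a face. Hence every real segment in a batch is still at its initial location, and all nodes know the dummies. So the batches can be encoded and decoded from the initial storage. Each uncoded broadcast is paid for by a unit move. The coordinates of $x$ and of $y$ both sum to $F$, so the remaining dummies are as many as the real segments set aside. Thus $N'$ has count vector $y$.

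Since the $N_i$ are independent and identically distributed, the relabelled placement is independent of the permutation in Step 1. So is the outcome of the later steps, expressed in the new labels. Therefore, given $y$, the placement $N'$ is uniformly distributed among those with count vector $y$. By the choice of the distribution of $y$, it is a uniform placement.
\end{IEEEproof}

\subsection{The communication load}

Call $f:\Omega\to\mathbb R$ \emph{admissible} if $f(z')-f(z)\le\kappa(z,z')$ for all $z,z'\in\Omega$. The differences $\partial_Qf(z)=f(z+\one_Q)-f(z)$ then lie in $[-1,1]$.

We interpolate between Poisson versions of $x$ and $y$. Put $\nu=r\mu/(K-r)$, so that $\nu|\cS|=\mu|\cT|=\lambda F$. For $t\in[0,1]$, let $Y^t\in\Omega$ have independent Poisson coordinates, with means
\[
s=\mu+t\nu\ \text{ at each cell},\qquad u=(1-t)\mu\ \text{ at each face}.
\]
Then $Y^0$ and $Y^1$ are distributed as $x$ and $y$ would be if the number of segments were Poisson with mean $F$.

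Fix $t<1$ and nonnegative sequences $h_d,h_r$ with $h_d+h_r\le1$, where $h_r=0$ unless $d\mid\ell$. Put $w_a(j)=h_a(j)P_s(j)$, and let
\[
\eta=\sum_{j\ge0}\Big|P_s(j)-\sum_{a\in\{d,r\}}\sum_{i=0}^{a-1}w_a(j-i)\Big|
\]
be the error in \eqref{eq:tile}. For independent $Z_0\sim P_s$ and $Z_1,\dots,Z_d\sim P_u$, define
\begin{equation}\label{eq:R}
R=\sum_{a\in\{d,r\}}h_a(Z_0)\sum_{k=0}^{a-1}\binom dk^{-1}\sum_{I\in\binom{[d]}k}\ \prod_{i\in I}\frac{Z_i}u .
\end{equation}
Let $\bar R$ be the average of $K-r$ independent copies of $R$.

\begin{lemma}\label{lem:interp}
If $f$ is admissible and $\Phi(t)=\E f(Y^t)$, then
\[
\frac{\Phi'(t)}{\lambda F}\le\frac1d+3\eta+\E|\bar R-\E R| .
\]
The term $3\eta$ may be omitted if $(h_d,h_r)=(1/d,0)$ and $f$ does not depend on the cell coordinates.
\end{lemma}

\begin{IEEEproof}
Write $Y=Y^t$ and $\theta=\E R=\sum_aa\sum_jw_a(j)$, so that $|\theta-1|\le\eta$. Since $f$ grows at most linearly, we may differentiate term by term to get
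\begin{equation}\label{eq:der}
\Phi'(t)=\nu\sum_{S\in\cS}\E\,\partial_Sf(Y)-\mu\sum_{T\in\cT}\E\,\partial_Tf(Y).
\end{equation}
Fix a cell $S$. We have $\E\,\partial_Sf(Y)=\sum_jP_s(j)\,\E[\partial_Sf(Y)\mid Y_S=j]$. Replace $P_s(j)$ by the right side of \eqref{eq:tile}, with error at most $\eta$. The sum over $i$ telescopes, because $Y_S$ is independent of the other coordinates. This gives
\begin{equation}\label{eq:jump}
\E\,\partial_Sf(Y)\le\eta+\sum_a\E\big[h_a(Y_S)\big(f(Y+a\one_S)-f(Y)\big)\big].
\end{equation}
Let $a$ be an allowed size and let $T_1,\dots,T_a$ be distinct faces of $S$. A batch move leads from $Y+\sum_k\one_{T_k}$ to $Y+a\one_S$, so
\[
f(Y+a\one_S)-f(Y)\le\frac ad+\sum_{k=1}^a\partial_{T_k}f\Big(Y+\sum_{i<k}\one_{T_i}\Big).
\]
The identity $P_u(j-1)=P_u(j)\,j/u$ shows that, for bounded $G$,
\[
\E\,G\Big(Y+\sum_{i<k}\one_{T_i}\Big)=\E\Big[G(Y)\prod_{i<k}\frac{Y_{T_i}}u\Big].
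\]
Apply this with $G(Y)=h_a(Y_S)\partial_{T_k}f(Y)$, and average over all ordered choices of $T_1,\dots,T_a$. Then \eqref{eq:jump} becomes
\[
\E\,\partial_Sf(Y)\le\eta+\frac\theta d+\frac1r\sum_{T\subset S}\E\big[\partial_Tf(Y)\,R_{S,T}\big].
\]
Here $R_{S,T}$ is \eqref{eq:R} with $Z_0=Y_S$ and with $Z_1,\dots,Z_d$ the coordinates of $Y$ at the faces of $S$ other than $T$.

Two cells containing $T$ have no other common face. Hence, for fixed $T$, the $K-r$ variables $R_{S,T}$ are independent. Let $\bar R_T$ be their average. Substituting in \eqref{eq:der} and using $\nu/r=\mu/(K-r)$, we obtain
\[
\Phi'(t)\le\lambda F\Big(\eta+\frac\theta d\Big)+\mu\sum_{T}\E\big[\partial_Tf(Y)(\bar R_T-1)\big]
\le\lambda F\Big(\eta+\frac\theta d+\E|\bar R-1|\Big).
\]
The first claim follows from $|\theta-1|\le\eta$. In the case of the second claim, $\theta=1$ and \eqref{eq:jump} holds without $\eta$.
\end{IEEEproof}

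\begin{theorem}\label{thm:uni}
Fix $r\ge3$ and let $\mu=F/\binom Kr$.
\begin{enumerate}[(a)]
\item For all $K>r$, $F$ and $\ell$,
\[
\Cu\le\frac1{r-1}+\frac{4r}{\sqrt\mu}.
\]
\item If $r-1$ divides $\ell$, then for all $K>r$ and $F$,
\[
\Cu\le\frac1{r-1}+A_r\big(K^{-1/r}+(\mu_r-\mu)^+\big).
\]
\item If $K\to\infty$ and $\mu$ tends to a limit smaller than $\mu_r$, then $\liminf\Cu>\frac1{r-1}$, for any segment lengths.
\item If $\ell=1$ and $K\to\infty$, schemes with linear codes and a uniform target can have load tending to $\frac1{r-1}$ if and only if $\mu\to\infty$.
\end{enumerate}
In particular, if $r-1$ divides $\ell$ and $K\to\infty$, then
\[
\Cu\to\frac1{r-1}\quad\Longleftrightarrow\quad\liminf\frac F{\binom Kr}\ge\mu_r .
\]
\end{theorem}

\begin{IEEEproof}
By linear programming duality, there are functions $\alpha,\beta$ on the supports of $x,y$ such that $\beta(y')-\alpha(x')\le\kappa(x',y')$ on these supports and $\E\kappa(x,y)=\E\beta(y)-\E\alpha(x)$. The function
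\[
f(z)=\min_{x'}\big(\alpha(x')+\kappa(x',z)\big)
\]
is admissible. It satisfies $f\le\alpha$ and $f\ge\beta$ on the respective supports. Hence $\E\kappa(x,y)\le\E f(y)-\E f(x)$.

A Poisson variable with mean $F$ differs from $F$ by at most $\sqrt F$ in expectation. Adding or deleting one segment changes $f$ by at most $1$. So $\E f(x)$ and $\E f(y)$ are within $\sqrt F$ of $\Phi(0)$ and $\Phi(1)$, respectively. Also $\lambda^2M\ge(K/r)^{r-2}\ge K/r$, which gives $\sqrt F/(\lambda F)\le\sqrt{r/(K\mu)}$. By Lemma \ref{lem:valid}, Algorithm \ref{alg} has load at most
\begin{equation}\label{eq:master}
2\sqrt{\frac r{K\mu}}+\int_0^1\frac{\Phi'(t)}{\lambda F}\,\mathrm dt .
\end{equation}

\emph{Part (a).} Take $(h_d,h_r)=(1/d,0)$. We have $\sum_j|P_s(j)-P_s(j-1)|=\E|1-Z_0/s|\le s^{-1/2}$. Therefore
\[
\eta\le\frac1d\sum_{i=0}^{d-1}\frac i{\sqrt s}\le\frac{d-1}{2\sqrt\mu}.
\]
Now $R$ is a convex combination of products of at most $d-1$ independent nonnegative factors $Z_i/u$. Each factor has mean $1$ and satisfies $\E|Z_i/u-1|\le u^{-1/2}$. Telescoping each product gives $\E|\bar R-1|\le(d-1)/\sqrt u$, whose integral over $t$ is $2(d-1)/\sqrt\mu$. By Lemma \ref{lem:interp}, \eqref{eq:master} is at most
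\[
\frac1d+\frac{2+\frac72(d-1)}{\sqrt\mu}\le\frac1d+\frac{4r}{\sqrt\mu}.
\]

\emph{Part (b).} Sending each lost segment uncoded to an independent uniformly chosen new node gives a uniform target, so $\Cu\le1$. Since $\mu_r\ge1$, we may therefore assume $\mu\ge1/2$.

For each $t$, let $s'=\max(s,\mu_r)$, and let $w'_d,w'_r$ solve \eqref{eq:tile} for $s'$. Take $h_a=w'_a/P_{s'}$. Then $h_d+h_r\le1$ by \eqref{eq:tile}, and
\[
\eta\le(r+1)\sum_j|P_s(j)-P_{s'}(j)|\le2(r+1)(s'-s)\le2(r+1)(\mu_r-\mu)^+ .
\]
From \eqref{eq:R} we get $\E R\le r$ and $(\E R^2)^{1/2}\le r(1+1/u)^{d/2}$. Also $1+1/u\le3/(1-t)$ and $K-r\ge K/(r+1)$. Hence
\[
\E|\bar R-\E R|\le A_r\min\big\{1,\ K^{-1/2}(1-t)^{-d/2}\big\}\le A_rK^{-1/r}(1-t)^{-d/r},
\]
where we used $\min(1,z)\le z^{2/r}$. The last expression is integrable over $[0,1]$ because $d<r$. Lemma \ref{lem:interp} and \eqref{eq:master} now give (b).

Sufficiency in (d) follows from the proof of (a), as Algorithm \ref{alg} is linear. Part (c) and necessity in (d) are proved in Appendix \ref{app:conv}. The final equivalence follows from (b), and from (c) applied to a subsequence.
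\end{IEEEproof}

A better code alone cannot bring the scheme of \cite{SK} to this threshold. The following statement is also proved in Appendix \ref{app:conv}.

\begin{proposition}\label{prop:indep}
Fix $r\ge3$ and let $K\to\infty$. Suppose that each lost segment is copied to an independent uniformly chosen survivor that lacks it, as in \cite{SK}. If the load tends to $\frac1{r-1}$ for some choice of codes, then $F/K^{r+1}\to\infty$.
\end{proposition}

\begin{example}
Let $r=3$ and let $\ell$ be even. Batches bring two or three segments to a cell, so they never produce a cell with exactly one segment. For large $K$, the fraction of such cells in a uniform placement is close to $\mu e^{-\mu}$. Removing a node increases the mean $\mu$ slightly. If $\mu<1$, this fraction has to grow, and batches cannot make it grow. Theorem \ref{thm:uni} shows that there is no other obstruction. At $F=\binom K3$, the load of Algorithm \ref{alg} tends to $1/2$, while that of the scheme in \cite{SK} tends to $1$.
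\end{example}

\section{Coded Data Rebalancing for an Unrestricted Target}\label{sec:free}

We now drop the requirement that the new locations be independent. Balance in expectation can still be ensured at no cost. To do so, relabel $V$ by a uniformly random permutation, run the scheme, and undo the relabelling. Each $N'_i$ is then uniformly distributed on $\cS$. So the replication factor and balanced state conditions of \cite[Definition 2]{SK} both hold.

\begin{theorem}\label{thm:free}
Fix $r\ge3$ and let $K\to\infty$. For any segment lengths,
\[
\Cf\to\frac1{r-1}\quad\Longleftrightarrow\quad\frac F{K^{\,r-1/(r-2)}}\to\infty .
\]
\end{theorem}

\begin{IEEEproof}
The condition is equivalent to $K\mu^{r-2}\to\infty$. Its necessity is proved in Appendix \ref{app:conv}.

For sufficiency, let $\varphi(z)$ be the least cost of a path from $z$ to a vector that vanishes at all faces. Run Algorithm \ref{alg} along a cheapest such path from $x$. In its last step, discard the remaining dummies and put the segments that were set aside in arbitrary cells. This sends at most $\ell\varphi(x)$ bits.

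The function $f=-\varphi$ is admissible by the triangle inequality. It does not depend on the cell coordinates, since unit moves at cells can be deleted from any such path. Also $\varphi(Y^1)=0$, so $\E\varphi(x)\le\sqrt F+\Phi(1)-\Phi(0)$.

Take $(h_d,h_r)=(1/d,0)$. Then $\E R=1$ and $\E R^2\le(1+1/u)^{r-2}$. The second claim of Lemma \ref{lem:interp} gives
\[
\Cf\le\frac1d+\sqrt{\frac r{K\mu}}+\int_0^1\min\bigg\{2,\ \frac1{\sqrt{K-r}}\Big(1+\frac1{(1-t)\mu}\Big)^{(r-2)/2}\bigg\}\,\mathrm dt .
\]
If $K\mu^{r-2}\to\infty$, then $K\mu\ge\min(K,K\mu^{r-2})\to\infty$, and the integrand tends to zero for every $t<1$. Bounded convergence completes the proof.
\end{IEEEproof}

\begin{example}
For $r=3$, the condition of Theorem \ref{thm:free} is $F/K^2\to\infty$. A uniform target needs $F\ge(1-o(1))K^3/6$, and the rule of \cite{SK} needs $F/K^4\to\infty$.
\end{example}

\appendices
\section{Converses for Node Removal}\label{app:conv}

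We first bound the communication for fixed placements $N,N'$ and a fixed code. Let $n$ be the number of lost segments, and put
\[
\Delta=\frac1\ell\sum_vl_v-\frac nd .
\]
The load of a scheme is $1/d+\E\Delta/(\lambda F)$.

Call $W_i$ \emph{displaced} if $N_i\setminus\{K\}\not\subseteq N_i'$, and let $m$ be the number of displaced segments. For each lost segment choose a \emph{receiver} $v\in N'_i\setminus N_i$, and \emph{assign} the segment to the cell $(N_i\setminus\{K\})\cup\{v\}$. Let $n_{S,v}$ count the segments assigned to $S$ with receiver $v$. Put
\[
n_S=\sum_{v\in S}n_{S,v},\qquad b_S=\Big(\max_{v\in S}n_{S,v}-\frac{n_S}d\Big)^+,\qquad \Gamma=2r^26^r .
\]

\begin{lemma}\label{lem:conv}
The following hold.
\begin{enumerate}[(i)]
\item $m\le2r\Delta$.
\item $\sum_Sb_S\le\Gamma\Delta$.
\item If $\ell=1$ and the code is linear, at most $d\Gamma\Delta$ cells have $d\nmid n_S$.
\end{enumerate}
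\end{lemma}

\begin{IEEEproof}
For (i) we use \cite[Theorem 1]{umbrella}. It states that any code for exchanging uncoded stored bits over a broadcast link has total length at least $\sum p/(p+q-1)$. The sum is over the demanded bits, $q$ is the number of nodes storing a bit, and $p$ is the number of other nodes demanding it.

A lost segment has $q=d$ and $p\ge1$, so it contributes at least $1/d$ per bit. If it is displaced, then $p\ge2$ and it contributes at least $2/r\ge1/d+1/(2r)$. A displaced segment that is not lost contributes at least $1/r$. This proves (i).

For (ii) and (iii), set the segments that are not lost to zero. Let the lost ones be independent and uniform, and measure entropy in units of $\ell$ bits. Write $X=(X_v)_{v\in V}$. For $\cA\subseteq\cS$, let $W_\cA$ be the segments assigned to cells of $\cA$, and let $n(\cA)$ be their number. Define
\[
g(\cA)=H(X\mid W_{\cS\setminus\cA}),\qquad \xi(\cA)=g(\cA)-n(\cA)/d .
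\]
Since $g(\cA)=H(X,W_{\cS\setminus\cA})-n(\cS\setminus\cA)$, both functions are submodular. Also $\xi(\emptyset)=0$ and $\xi(\cS)\le\Delta$. For $U\subseteq V$ write $\cS[U]=\binom Ur$.

\emph{Step 1: removing one node at a time.} This step is the induction of \cite{CDC}. Let $\cA\subseteq\cS[U]$ and $Z=W_{\cS\setminus\cA}$. For $v\in U$, let $\cA_v$ consist of the cells of $\cA$ that avoid $v$. The segments in $W_{\cA\setminus\cA_v}$ split into those stored at $v$, called $G$, and those with receiver $v$, called $G'$. The pair $(G,Z)$ determines the storage of $v$, so
\[
g(\cA)-g(\cA_v)=I(X;G\mid Z)+I(X;G'\mid G,Z)\ge H(X_v\mid Z)+\sum_{S\in\cA:\,v\in S}n_{S,v}.
\]
The broadcasts of nodes outside $U$ are functions of $Z$. Hence $\sum_{v\in U}H(X_v\mid Z)\ge g(\cA)$. Summing over $v\in U$ and using $\sum_vn(\cA_v)=(|U|-r)n(\cA)$, we get
\begin{equation}\label{eq:rec}
(|U|-1)\,\xi(\cA)\ge\sum_{v\in U}\xi(\cA_v).
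\end{equation}
Induction on $|U|$, starting from $|U|<r$, shows that $\xi\ge0$. Being submodular and nonnegative, $\xi$ is subadditive. By \eqref{eq:rec}, the average of $\xi(\cS[U])$ over all $k$-sets $U$ is nondecreasing in $k$. Consequently
\begin{equation}\label{eq:avg}
\E\,\xi(\cS[U])\le\Delta
\end{equation}
for every random set $U$ whose distribution is invariant under permutations of $V$.

\emph{Step 2: increments of single cells.} Colour the nodes independently, using colour $0$ with probability $1/2$ and each of the colours $1,\dots,r$ with probability $1/(2r)$. Let $U$ be the set of nodes of colour $0$. For each cell put
\[
z_S=\xi(\cS[U\cup S])-\xi(\cS[U\cup S]\setminus\{S\}).
\]
This variable is independent of the colours inside $S$. For any $\cA\subseteq\cS[U]$, add the other cells of $\cS[U]$ to $\cA$ one at a time. Submodularity gives
\begin{equation}\label{eq:sub}
\xi(\cS[U])\ge\xi(\cA)+\sum_{S\in\cS[U]\setminus\cA}z_S .
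\end{equation}
Take $\cA=\{S\in\cS[U]:z_S\le0\}$. By \eqref{eq:avg} and $\xi\ge0$,
\begin{equation}\label{eq:plus}
\sum_S\E z_S^+\le2^r\Delta .
\end{equation}

Call a cell \emph{rainbow} if its nodes have the colours $1,\dots,r$. This has probability $\rho=r!/(2r)^r\ge6^{-r}$. The family $\cB$ of the other cells is $\bigcup_{j=1}^r\cS[U_j]$, where $U_j$ is the set of nodes not of colour $j$. Subadditivity and \eqref{eq:avg} give $\E\xi(\cB)\le r\Delta$.

If $S$ is rainbow, every other cell inside $U\cup S$ misses one of the colours $1,\dots,r$, and so lies in $\cB$. Submodularity therefore gives
\[
-\xi(\cB)\le\xi(\cS)-\xi(\cB)\le\sum_{S\text{ rainbow}}z_S .
\]
Taking expectations, $\rho\sum_S\E z_S\ge-r\Delta$. Together with \eqref{eq:plus}, this yields
\begin{equation}\label{eq:minus}
\sum_S\E z_S^-\le(2^r+r6^r)\Delta .
\end{equation}

In case (iii), the values of $g$ are ranks of binary matrices. Then $z_S+n_S/d$ is an integer, and $|z_S|\ge1/d$ whenever $d\nmid n_S$. Adding \eqref{eq:plus} and \eqref{eq:minus} proves (iii).

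\emph{Step 3: an acyclic set.} For each cell fix a node $v_S\in S$ maximizing $n_{S,v}$. Order $V$ uniformly at random, independently of the colouring. Let $\cA$ consist of the cells $S\in\cS[U]$ with $b_S>0$ in which $v_S$ comes first. For each $S\in\cA$, mark the segments assigned to $S$ with receiver $v_S$.

Every node that stores a marked segment comes after that segment's receiver. So, given $X$ and all unmarked segments, we can run the decoders of the nodes in order and recover all marked segments. Hence $g(\cA)$ is at least the number of marked segments, that is, $\xi(\cA)\ge\sum_{S\in\cA}b_S$. A cell with $b_S>0$ belongs to $\cA$ with probability $2^{-r}/r$. Taking expectations in \eqref{eq:sub}, we find
\[
\Delta\ge2^{-r}\Big(\frac1r\sum_Sb_S-\sum_S\E z_S^-\Big).
\]
By \eqref{eq:minus}, $\sum_Sb_S\le r(2^{r+1}+r6^r)\Delta\le\Gamma\Delta$, which is (ii).
\end{IEEEproof}

From now on, expectations are over the initial placement and the randomness of the scheme.

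\begin{IEEEproof}[Proof of Theorem \ref{thm:uni}(c)]
Let $\mu\to s<\mu_r$, and take $\delta$ as in \eqref{eq:cert}. Put $\psi(k)=\sum_{j<k}\delta(j)$, and scale $\delta$ so that any two values of $\psi$ differ by at most $1$. By \eqref{eq:cert}, $\psi(k+a)\le\psi(k)$ whenever $a$ is a sum of terms equal to $d$ or $r$.

Suppose that $b_S=0$, and put $h=\max_vn_{S,v}$. Then $dh\le n_S\le rh$, so $n_S$ is a sum of $h$ such terms. If instead $b_S>0$, then $b_S\ge1/d$. So at most $d\Gamma\Delta$ cells have $b_S>0$.

Let $x,y$ be the count vectors of $N,N'$. Only displaced segments can cause $y_S\ne x_S+n_S$, and each affects at most two cells. By Lemma \ref{lem:conv},
\begin{equation}\label{eq:test}
\sum_{S\in\cS}\big(\psi(y_S)-\psi(x_S)\big)\le2m+d\Gamma\Delta\le(4r+d\Gamma)\Delta .
\end{equation}
For a uniform target, $x_S\sim B(F,1/M)$ and $y_S\sim B(F,1/|\cS|)$. The derivative of $\E\psi(B(F,q))$ with respect to $q$ is $F\,\E\delta(B(F-1,q))$. So the left side of \eqref{eq:test} has expectation
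\[
|\cS|F\int_{1/M}^{1/|\cS|}\E\,\delta\big(B(F-1,q)\big)\,\mathrm dq=\lambda F\Big(\sum_j\delta(j)P_s(j)+o(1)\Big).
\]
Here we used that the interval has length $\lambda/|\cS|$, and that $B(F-1,q)$ tends to $P_s$ in total variation, uniformly on it. The sum on the right is positive and does not depend on the scheme. Hence $\E\Delta/(\lambda F)$ is bounded away from zero.
\end{IEEEproof}

\begin{IEEEproof}[Necessity in Theorem \ref{thm:uni}(d)]
If $\mu\not\to\infty$, pass to a subsequence on which $\mu\to s<\infty$. Let $\omega=e^{2\pi\mathrm i/d}$. Choose a complex number $c$ with $|c|=1/2$ such that $c(\omega-1)e^{s(\omega-1)}$ is real and positive. Put $\psi(k)=\operatorname{Re}(c\omega^k)$ and $\delta(j)=\psi(j+1)-\psi(j)$. Then $\sum_j\delta(j)P_s(j)>0$. As $\psi$ has period $d$, parts (i) and (iii) of Lemma \ref{lem:conv} give \eqref{eq:test}. The rest of the preceding proof applies unchanged.
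\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:indep}]
Each segment is independently assigned to a given cell with probability $\lambda/|\cS|$. The expected number of cells with $n_S=1$ is therefore $\lambda F(1-\lambda/|\cS|)^{F-1}$. Each of them has $b_S\ge1/2$. By Lemma \ref{lem:conv}(ii), the load is at least
\[
\frac1d+\frac1{2\Gamma}\Big(1-\frac\lambda{|\cS|}\Big)^{F-1}.
\]
The last term tends to zero only if $\lambda F/|\cS|=r\mu/(K-r)\to\infty$.
\end{IEEEproof}

The scheme of \cite{SK} codes only among segments assigned to the same cell, and it never sends more than the lost data. The same count therefore shows that its load tends to $1$ when $\mu/K\to0$.

\begin{IEEEproof}[Necessity in Theorem \ref{thm:free}]
Suppose that $K\mu^{r-2}\le c$ along a subsequence. Condition on a given segment being lost and located at the face $T$. For $v\in V\setminus T$, consider the $d$ faces of $T\cup\{v\}$ other than $T$. Let $E_v$ be the event that at least $d-1$ of them carry a lost segment.

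These families of faces are disjoint for different $v$. Reveal the segments on them, one family at a time. At each stage the unrevealed segments are independent and uniform on at least $|\cS|$ locations. By a union bound, the conditional probability of $E_v$ is at most
\[
d\,(F/|\cS|)^{r-2}\le2dc/K
\]
for large $K$. So, with probability at least $(1-2dc/K)^K$, none of the events $E_v$ occurs.

In that case, whichever cell $S$ the segment is assigned to, at most $d-1$ of the numbers $n_{S,v}$ are nonzero. Then
\[
b_S\ge\frac{n_S}{d-1}-\frac{n_S}d=\frac{n_S}{d(d-1)} .
\]
Summing over the lost segments, we obtain for every scheme
\[
\E\sum_Sb_S\ge\frac{\lambda F\,(e^{-2dc}-o(1))}{d(d-1)} .
\]
By Lemma \ref{lem:conv}(ii), $\Cf-1/d$ is bounded away from zero along the subsequence.
\end{IEEEproof}

\section{Tilings of the Poisson Distribution}\label{app:tile}

This appendix proves Lemma \ref{lem:tile}.

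\emph{The set of tileable numbers.} Convolving \eqref{eq:tile} with a Poisson distribution shows that every number above a tileable one is tileable.

Suppose that $s$ is not tileable. A nonnegative solution of the equations \eqref{eq:tile} with $j\le J$ may be taken to have all entries in $[0,1]$. These solution sets are nested closed subsets of a compact product space, and their intersection is empty. So some finite system has no nonnegative solution. Farkas' lemma gives a sequence $\delta$ supported on $\{0,\dots,J\}$ that satisfies \eqref{eq:cert}. Conversely, \eqref{eq:cert} contradicts \eqref{eq:tile}, and it remains true when $s$ is changed slightly. Hence the tileable set is closed.

\emph{Lower bounds.} The right side of \eqref{eq:tile} is nondecreasing for $0\le j\le d-1$. This forces $s\ge d-1=r-2$.

Next, multiply \eqref{eq:tile} by $\omega^j$, where $\omega=e^{2\pi\mathrm i/d}$, and sum over $j$. Intervals of length $d$ contribute zero, so $e^{s(\omega-1)}=\sum_jw_r(j)\omega^j$. Since $\sum_jw_r(j)\le1/r$, taking absolute values gives
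\begin{equation}\label{eq:low}
\mu_r\ge\frac{\ln r}{1-\cos(2\pi/d)}\ge\frac{d^2\ln r}{2\pi^2}.
\end{equation}

\emph{The case $r=3$.} We have $P_1(0)=P_1(1)\ge P_1(2)\ge\cdots$. So $P_1$ is a nonnegative combination of the indicators of $\{0,\dots,j\}$ with $j\ge1$. Each of these intervals splits into intervals of lengths $2$ and $3$. Thus $\mu_3=1$.

\emph{The case $r=4$.} We have $e^2P_2=(1,2,2,\frac43,\frac23,\frac4{15},\frac4{45},\dots)$. The numbers $\tau_j=e^2(P_2(j)-P_2(j+1))$, $j\ge2$, are positive and sum to $2$. Also $\tau_2+\tau_5=\frac{38}{45}\le1$ and $\tau_4=\frac25\le1$. We can therefore write $\tau_j=\tau_j^0+\tau_j^1$ with nonnegative terms, so that
\[
\sum_j\tau^0_j=\sum_j\tau^1_j=1,\qquad \tau^1_2=\tau^1_5=\tau^0_4=0 .
\]
Give $\{0,\dots,j\}$ the weight $\tau_j^0$ and $\{1,\dots,j\}$ the weight $\tau^1_j$. The weighted indicators sum to $e^2P_2$. Every length that occurs is at least $3$ and differs from $5$, so it is a sum of threes and fours. Thus $\mu_4=2$.

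\emph{Upper bound.} Let $s\ge4d^2$ be an integer, and put $\gamma=\sum_{k=1}^{d-1}\exp(-2s\sin^2(\pi k/d))$. We claim that $s$ is tileable if
\begin{equation}\label{eq:suff}
4e\,s^{3/2}\gamma\le d^2 .
\end{equation}
Let $\sigma_j$ be the mass of $P_s$ on the residue class of $j$ modulo $d$. Fourier inversion gives $|\sigma_j-1/d|\le\gamma/d$. On the $d$ integers of $I=\{s-2d,\dots,s-d-1\}$, put $w_r(j)=\sigma_j-\min_i\sigma_i\le2\gamma/d$. Put $w_r=0$ elsewhere, and let
\[
q(j)=P_s(j)-\sum_{i=0}^{r-1}w_r(j-i).
\]
An interval of length $r$ starting at $j$ meets the class of $j$ twice and every other class once. So $q$ has the same sum on all residue classes. The differences
\[
D(j)=q(j)-q(j-1)=P_s(j)(1-j/s)-w_r(j)+w_r(j-r)
\]
therefore sum to zero on each class.

Clearly $D(j)\le0$ for $j>s$, and $D(j)\ge0$ for $j\le s$ outside $I$. For $j\in I$, Stirling's bound $P_s(s)\ge1/(e\sqrt s)$ gives
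\[
P_s(j)=P_s(s)\prod_{i=0}^{s-j-1}\Big(1-\frac is\Big)\ge P_s(s)\Big(1-\frac{2d^2}s\Big)\ge\frac1{2e\sqrt s}.
\]
Hence $D(j)\ge d/(2es^{3/2})-2\gamma/d\ge0$ on $I$, by \eqref{eq:suff}. Now define
\[
w_d(j)=\sum_{k\ge0}D(j-kd)=-\sum_{k\ge1}D(j+kd).
\]
The first expression is nonnegative for $j\le s$, and the second for $j>s$. Finally, $\sum_{i=0}^{d-1}w_d(j-i)=\sum_{i\le j}D(i)=q(j)$. This is \eqref{eq:tile}, and the claim is proved.

For fixed $d$, \eqref{eq:suff} holds for all large $s$, so $\mu_r<\infty$. Now fix $\varepsilon>0$, let $d\to\infty$, and take $s=\lceil(1+\varepsilon)d^2\ln d/(2\pi^2)\rceil$. The terms $k=1$ and $k=d-1$ of $\gamma$ equal $d^{-1-\varepsilon+o(1)}$. For $2\le k\le d/2$ we have $\sin(\pi k/d)\ge2k/d$, so the terms $k$ and $d-k$ are each at most $d^{-4(1+\varepsilon)k^2/\pi^2}$. These sum to $o(d^{-1-\varepsilon})$. Thus $s^{3/2}\gamma=d^{2-\varepsilon+o(1)}$, and \eqref{eq:suff} holds for large $d$. With \eqref{eq:low}, this proves $\mu_r\sim r^2\ln r/(2\pi^2)$.

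\begin{thebibliography}{11}
\bibitem{KLN} P. Krishnan, V. Lalitha, and L. Natarajan, ``Coded data rebalancing: Fundamental limits and constructions,'' arXiv:2001.04939, 2020.
\bibitem{SK} K. V. Sushena Sree and P. Krishnan, ``Coded data rebalancing for decentralized distributed databases,'' arXiv:2010.11935, 2020.
\bibitem{cyclic} A. Vaishya, A. Chandramouli, S. Kale, and P. Krishnan, ``Coded data rebalancing for distributed data storage systems with cyclic storage,'' arXiv:2205.06257, 2022.
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' arXiv:1301.5848, 2013.
\bibitem{finite} K. Shanmugam, M. Ji, A. M. Tulino, J. Llorca, and A. G. Dimakis, ``Finite length analysis of caching-aided coded multicasting,'' arXiv:1508.05175, 2015.
\bibitem{umbrella} P. Krishnan, L. Natarajan, and V. Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459, 2020.
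\bibitem{D2D} M. Ji, G. Caire, and A. F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' arXiv:1405.5336, 2014.
\bibitem{CDC} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 1, 2018.
\bibitem{Chen} L. H. Y. Chen, ``Poisson approximation for dependent trials,'' \emph{Ann. Probab.}, vol. 3, no. 3, 1975.
\bibitem{FR} P. Frankl and V. R\"odl, ``Near perfect coverings in graphs and hypergraphs,'' \emph{European J. Combin.}, vol. 6, no. 4, 1985.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\end{thebibliography}

\end{document}
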